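# On Multi-Cascade Influence Maximization under Undirected Weighted Cascade: A Near-Optimal Guarantee for Every Activation Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the independent multi-cascade model of Tong, Wang and Dong, an arbitrary activation function decides which cascade a user adopts when several arrive together. Their reverse sandwich algorithm handles every activation function, but its ratio depends on the data. We prove a worst-case guarantee for undirected networks under the weighted cascade setting $p_{(u,v)}=1/\deg(v)$. For any number of cascades and any activation functions, the influence is within a factor $O((\log n/\log\log n)^2)$ of one coverage function, and this order is exact. This gives a randomized approximation with the same ratio, in near-linear time when all nodes are candidates. The exponent is optimal: a ratio of $(\log n)^{2-\epsilon}$ is NP-hard, already with two competitors whose seeds may be contested. Weighted cascade is also a threshold. On undirected networks with $p_{(u,v)}\le\lambda/\deg(v)$, a constant ratio is achievable for fixed $\lambda<1$, while a ratio of $n^{\delta}$ is NP-hard for fixed $\lambda>1$ and some $\delta(\lambda)>0$. Directed weighted cascade is polynomially hard as well.

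## I. Introduction

Influence maximization asks for $k$ seed nodes from which a cascade reaches as many users as possible [2]. In *Multi-cascade Influence Maximization* (**MIM**), other cascades are already present, and the model must say what happens when several reach a user in the same step. Tong, Wang and Dong [1] leave this to an arbitrary *activation function*. They show that, under the Exponential Time Hypothesis, MIM then has no $n^{1/\mathrm{poly}\log\log n}$-approximation. They also design the Reverse Sandwich (**RS**) algorithm, which optimizes two bounds that do not depend on the activation function. Its ratio is governed by the gap between the bounds. The gap was small in their experiments, but nothing was proved about its size.

We ask whether a standard class of networks admits a worst-case guarantee for *all* activation functions, and what the best such guarantee is.

**Model.** Call a network *$\lambda$-bounded* if it is undirected and $p_{(u,v)}\le\lambda/d_v$, where $d_v$ is the degree of $v$. The setting $p_{(u,v)}=1/d_v$ is the *weighted cascade* of [2], a standard benchmark that [1] uses on its largest dataset. Table I summarizes our results.

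**Table I.** Approximation factors for MIM with arbitrary activation functions.

| Networks | Achievable | NP-hard |
|---|---|---|
| $\lambda$-bounded, $\lambda<1$ | $O((1-\lambda)^{-2})$ | $(1-\lambda)^{-(2-\epsilon)}$, for $\lambda$ near 1 |
| Undirected weighted cascade | $O((\log n/\log\log n)^2)$ | $(\log n)^{2-\epsilon}$ |
| $\lambda$-bounded, $\lambda>1$ | | $n^{\delta(\lambda)}$ |
| Directed weighted cascade | | $n^{\delta}$ |

**Hardness Analysis.** All four hardness results come from one reduction. It uses two existing cascades and a priority order at each node. As in [1], the new cascade may win a node that a competitor has also seeded. The new cascade changes which of the two competitors occupies part of the network, and that competitor then decides the ties which the new cascade meets later.

**Algorithm Design.** Our main theorem states that on a $1$-bounded network, the choice among tie-breaking rules changes the adoption probability of any node by a factor of at most $O((\log n/\log\log n)^2)$. The proof bounds the risk of a tie at the $j$-th step of a shortest path. A branching argument gives $2/j$, which costs a factor $j^2$ over the first $j$ steps. Reversibility of the random walk then shows that the risks after step $\log n/\log\log n$ have a bounded sum. A small modification of the lower bound in RS therefore already attains the optimal exponent.

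**Roadmap.** Sec. II reviews earlier work and Sec. III fixes notation. Sec. IV treats hardness and Sec. V the algorithm. Sec. VI draws consequences and Sec. VII concludes. Longer proofs are in the appendix.

## II. Related Work

**Influence Maximization and Reverse Sampling.** The single-cascade objective is submodular [2], and reverse sampling maximizes it in near-linear time [3], [4]. Our algorithm uses this machinery in a routine way. Without submodularity, polynomial hardness is known for broad classes of threshold rules [10].

**Multi-cascade Diffusion.** Constant ratios are known for particular tie-breaking rules that preserve submodularity, such as proportional choice or a global priority between two cascades [5]–[7]. For node-dependent priorities, [9] gives hardness and data-dependent bounds for misinformation containment. Karmakar [11] studies the proportional rule on stochastic block models, and reports that a second rule gives almost the same shares on village networks. We know of no earlier polylogarithmic guarantee for arbitrary activation functions on general undirected graphs.

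**Sandwich Approximation Strategy.** The strategy is due to Lu, Chen and Lakshmanan [8]. The two reverse-sampling bounds that we analyze are those of [1].

**Hitting Times.** Norris, Peres and Zhai [12] prove that simple random walk first hits a given node at time $t$ with probability $O(\log n/t)$. They average over an intermediate time and show that $\sum_z\sup_sP^s(x,z)=O(\log n)$. Lemma 6 adapts their averaging idea to conditioned cascades. Their estimate would give $O(\log^2n)$ in our main theorem, and Lemma 5 supplies the remaining factor. Trees of depth about $\log n/\log\log n$ also appear in Chiclana's work on hitting times [13]. Lemma 4 is a version of Kolmogorov's survival estimate for critical branching processes.

## III. Preliminaries

### A. Diffusion Model

The network is a simple directed graph $G=(V,E)$ with $n$ nodes and $m$ arcs. It is *undirected* if every arc comes with its reverse. Each arc $(u,v)$ is *live* independently with probability $p_{(u,v)}$. We write $\mathrm{dist}(u,v)$ for the length of a shortest live path. On a directed graph, weighted cascade means $p_{(u,v)}=1/\mathrm{indeg}(v)$.

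The existing cascades have known seed sets, with union $R$. The new cascade $c_{new}$ has seed set $S$.

**Definition 1 (Activation Function [1]).** The activation function of $v$ has two parts.

- (a) If several cascades seed $v$, it selects one of them.
- (b) Otherwise, if $v$ is not a seed, consider the first step at which live arcs from active nodes reach $v$. The function sees these nodes and their cascades, and selects one of those cascades.

A node keeps its cascade forever and transmits it in the next step. An activation function is *total-order-based* if it selects the highest cascade in a ranking fixed for that node.

By induction on time, $v$ is activated at step $\mathrm{dist}(S\cup R,v)$, and

$$v\text{ adopts the initial cascade of one of its nearest seeds.}\tag{1}$$

A node is *available* if seeding it makes it $c_{new}$-active. Every node outside $R$ is available.

### B. Problem Formulation

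Let $f_v(S)$ be the probability that $v$ becomes $c_{new}$-active, and let $f=\sum_vf_v$.

**Problem 1 (MIM).** Given $k$ and candidates $V_c\subseteq V$, find $S_{opt}\subseteq V_c$ of size $k$ that maximizes $f$.

Throughout, let
$$\psi(x)=1-e^{-x},\qquad \Theta_t=1+\lambda+\dots+\lambda^t .$$
For $x>0$, the function $\omega(x)=1/\psi(x)-1/x=\frac12+\frac12\coth\frac x2-\frac1x$ satisfies
$$\tfrac12\le\omega\le1,\qquad 0\le\omega'\le\tfrac1{12}.\tag{2}$$
We also use Harris's inequality [14]. For independent arcs, two decreasing events are positively correlated, while an increasing and a decreasing event are negatively correlated.

## IV. Hardness Analysis

**Theorem 1.** *Fix $\epsilon\in(0,1)$. Even with two existing cascades, total-order-based activation functions and $V_c=V$, it is NP-hard to approximate MIM within a factor of*

- *(a) $(\log n)^{2-\epsilon}$, on undirected networks under weighted cascade;*
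- *(b) $(1-\lambda)^{-(2-\epsilon)}$, on undirected networks with $p_{(u,v)}=\lambda/d_v$, for every fixed rational $\lambda<1$ close enough to $1$ in terms of $\epsilon$;*
- *(c) $n^{\delta}$, on $\lambda$-bounded networks, for every fixed $\lambda>1$ and some $\delta=\delta(\lambda)>0$;*
- *(d) $n^{\delta}$, on directed acyclic networks under weighted cascade, for some $\delta>0$.*

*In these instances some nodes of $R$ are available.*

*Proof.* See Appendix D, which combines the three lemmas below. ∎

### A. Layered Schemes

We first describe an idealized network. The existing cascades are $c_1$ and $c_2$.

**Definition 2 (Scheme).** A scheme of rate $\lambda$ and depth $D$ consists of *cells* on levels $0,\dots,D$, with a single *output* cell on level $D$. Level 0 holds an even number $N$ of variable cells and three cells $A$, $B$ and $O$. Each cell $\gamma$ on level $j\ge1$ has a ranking of the three cascades and a rational probability vector $w(\gamma,\cdot)$ on the cells of level $j-1$. We require that:

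- all nonzero weights on variable cells have the same value $w_0$;
- $\sum_\gamma w(\gamma,\gamma')\le1$ for every cell $\gamma'$ above level 0.

An input $x\in[0,1]^N$ gives each cell a *mass* $\mu_c$ for every cascade $c$. Variable cell $i$ has mass $x_i$ for $c_{new}$ and $1-x_i$ for $c_1$. Cells $A$ and $B$ have unit mass for $c_1$ and $c_2$ respectively, and $O$ has no mass. For a higher cell $\gamma$, put $\nu=\lambda\sum_{\gamma'}w(\gamma,\gamma')\mu(\gamma')$ and
$$\mu_c(\gamma)=\psi(\nu_{>c}+\nu_c)-\psi(\nu_{>c}),\tag{3}$$
where $\nu_{>c}$ sums over the cascades ranked above $c$. Let $\mathrm{val}(x)$ be the mass of $c_{new}$ in the output cell.

**Lemma 1.** *Consider a scheme of rate $\lambda\in[\frac12,2]$ with $J$ cells and weights that are multiples of $1/Q$, and let $K\ge2$ be an integer. The scheme can be realized by an MIM instance with $\mathrm{poly}(J,Q,K)\cdot\kappa^D$ nodes, of each of the following kinds:*

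- *(U) undirected with $p_{(u,v)}=\lambda/d_v$, if $\lambda\le1$, where $\kappa=K$;*
- *(D) directed acyclic under weighted cascade, if $\lambda=1$, where $\kappa=1$;*
- *(B) $\lambda(1+1/\kappa)$-bounded, if $\lambda>1$, for any positive integer $\kappa\le K$.*

*Every seed set $S$ of size $k$ defines an input $x(S)$ with mean at most $\frac12$, and every Boolean input with mean $\frac12$ arises in this way. For a number $F$ independent of $S$,*
$$f(S)/F=\mathrm{val}(x(S))+O(\Theta_DK^{-1/3}).$$

*Proof.* See Appendix A. ∎

### B. Runs

Let $u_0$ be a small rational constant, and assume $\frac12\le\lambda\le1+u_0/2$. In our schemes every level-1 cell puts weight $1-u_0$ on $O$. Every cell on level $j\ge1$ then has total mass $u_j$, where $u_{j+1}=\psi(\lambda u_j)$. By (2), $u_j\le u_0$ for all $j$.

The *share* of a cascade is its mass divided by $u_j$. We describe the input of a cell as a mixture of cells of the previous level. On level 0 this refers to the weight $u_0$ not placed on $O$.

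Define the *clock* $\rho_j=\lambda^ju_0/u_j$. By (2),
$$1+\tfrac12\lambda u_j\le\rho_{j+1}/\rho_j\le1+\lambda u_j,\qquad\text{and hence}\qquad\rho_j\ge\tfrac12u_0\Theta_j.\tag{4}$$
As far as the clock reaches, choose levels $0=j_0<j_1<\cdots$ with $\rho_{j_e}=(1+O(u_0))2^e$. They are found by evaluating the recursion numerically. We call $j_e$ *checkpoint $e$*.

A *run* from level $j$ to level $j'$ is a chain of cells with a common ranking. Its first cell reads a mixture on level $j$, and each later cell reads only its predecessor. Its *gain* is $\rho_{j'}/\rho_j$.

**Lemma 2.** *Suppose that a cascade has share $y$ in the input of a run of gain $r$, and the cascades ranked above it have total share $a$. Let $y'$ be its final share.*

*(a) If $r$ is bounded by a constant, then $y'=(1+O(u_0))\,\Phi_r(a,y)$, where*
$$\Phi_r(a,y)=\frac{ry}{(1+(r-1)a)\,(1+(r-1)(a+y))}.$$

*(b) For every $r$, if the cascade is ranked first, then $y\le y'\le ry$ and $1/y'-1\le(1/y-1)/r$. If it is ranked last, then $y'\le y/((1-y)r)$.*

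*Proof.* See Appendix B. ∎

### C. Amplifying a Constant Gap

Berman and Karpinski [15] give constants $0<\theta_0<\theta_1\le1$ for which the following is NP-hard. Given a 3-regular graph $H$, decide whether some cut contains a $\theta_1$ fraction of the edges (*yes*) or every cut contains at most a $\theta_0$ fraction (*no*). Replacing $H$ by two disjoint copies, we may assume that the cut in the yes case is a bisection.

Let $H$ have nodes $1,\dots,N$, and define
$$Y(x)=\frac1{17}\operatorname*{avg}_{\{i,i'\}\in E(H)}\frac{2(x_i+x_{i'})}{2+x_i+x_{i'}}+\frac{16}{17}\operatorname*{avg}_i\frac{x_i}{4-x_i}.$$
By regularity, $17Y$ is the average over edges of $\frac{2(x_i+x_{i'})}{2+x_i+x_{i'}}+\frac{8x_i}{4-x_i}+\frac{8x_{i'}}{4-x_{i'}}$. The second derivative of this term in $x_i$ is at least $-1+1=0$, so $Y$ is convex in each coordinate.

At a Boolean point, $17Y-\frac{19}3\operatorname{avg}_ix_i$ is one sixth of the fraction of cut edges. By coordinatewise convexity, this expression is maximized at a Boolean point. Put $Y_0=(19+\theta_0)/102$ and $Y_1=(19+\theta_1)/102$. Then:

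- in the yes case, $Y(x)\ge Y_1$ for some Boolean $x$ with mean $\frac12$;
- in the no case, $Y(x)\le Y_0$ for every $x\in[0,1]^N$ with mean at most $\frac12$.

**Lemma 3.** *Fix $r=2^b\ge4$. There are constants $u_0$ and $e_1$ with the following property. Let $I\ge1$ and $M=e_1+Ib$, and suppose checkpoint $M$ exists. Then one can construct a scheme of depth $D=j_M$, with $O((N+M)D)$ cells and common denominator $O(N2^M)$, such that*
$$Y(x)\ge Y_1\ \Rightarrow\ \mathrm{val}(x)\ge\tfrac18u_D\,24^{-I},\qquad Y(x)\le Y_0\ \Rightarrow\ \mathrm{val}(x)\le u_D\,r\,(16/r^2)^I.$$

*Proof.* See Appendix C. ∎

## V. Algorithmic Framework

In this section the network is $\lambda$-bounded with $\lambda\le1$, and $n\ge16$. The number of cascades and the activation functions are arbitrary.

### A. Safe Sets

**Definition 3 (Safe Set).** The safe set of $v$ is the random set
$$Z_v=\{u\text{ available}:\ \mathrm{dist}(u,v)<\mathrm{dist}(R\setminus\{u\},v)\}.$$
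Let $\hat f_v(S)=\Pr[S\cap Z_v\ne\emptyset]$ and $\hat f=\sum_v\hat f_v$.

To sample $Z_v$, search backward from $v$ along live arcs, layer by layer, until a layer is empty or meets $R$. The earlier layers form the lower set $\underline S_v$ of [1]. If the last layer contains exactly one node of $R$ and that node is available, add it.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $S$ and $v$,*
$$\hat f_v(S)\le f_v(S)\le\Gamma\,\hat f_v(S),\qquad\Gamma=\min\Big\{\frac1{(1-\lambda)^2},\ C\Big(\frac{\log n}{\log\log n}\Big)^2\Big\}.$$

The proof occupies the next subsection.

### B. Bounding the Effect of Ties

Let $q_0=1$ and $q_{t+1}=\psi(\lambda q_t)$.

**Lemma 4.** *(a) For neighbors $y$ and $z$, the probability that some live simple path with $t$ arcs ends at $z$ and avoids $y$ is at most $q_t$. If $y$ need not be avoided and $t\ge1$, the probability is at most $q_{t-1}$.*

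*(b) We have $q_t\le2/(t+2)$ and $\prod_{t=1}^T(1-q_t)\ge\Theta_T^{-2}$.*

*Proof.* See Appendix E. ∎

The next lemma is where undirectedness matters most. Let $P$ be the transition matrix of simple random walk on $G$.

**Lemma 5.** *For every non-isolated node $x$ and every $t\ge2$,*
$$\sum_z\max_{0\le s\le t}P^s(x,z)=O\Big(\frac{\log n}{\log t}+t^{3/4}\Big).$$

*Proof.* See Appendix F. ∎

Together, the two lemmas show that a cascade is unlikely to arrive at any prescribed late step. We need this after conditioning.

**Lemma 6.** *Let $U\subseteq V'\subseteq V$. Let $\tau(z)$ be the live distance from $U$ to $z$ inside $V'$, with $\tau(z)=\infty$ for $z\notin V'$. For every decreasing event $\mathcal D$ of positive probability, every node $x$ and every $i\ge4$,*
$$\Pr[\tau(x)=i\mid\mathcal D]\le\eta_i,\qquad\text{where }\eta_i=O\Big(\frac{\log n}{i^2\log i}+i^{-5/4}\Big).$$

*Proof.* We may assume that $x$ is not isolated. Put $h_i(z)=\Pr[\tau(z)=i\mid\mathcal D]$.

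Given the states of all other arcs, conditioning on $\mathcal D$ cannot make an arc more likely to be live. Also, $\tau(y)$ does not depend on arcs leaving $y$. Hence, for every $z$,
$$\Pr[\exists y:\ \tau(y)=i,\ (y,z)\text{ live}\mid\mathcal D]\le\frac1{d_z}\sum_{y\sim z}h_i(y).\tag{5}$$
In particular $h_{i+1}\le Ph_i$.

If $t\le\tau(z)<\infty$, then a live simple path with $t$ arcs ends at $z$. This is an increasing event. Harris's inequality and Lemma 4 give $\sum_{l\ge t}h_l(z)\le2/(t+1)$.

Take $t=\lfloor i/2\rfloor$ and sum the inequalities $h_i\le P^sh_{i-s}$ over $s=0,\dots,t$:
$$(t+1)h_i(x)\le\sum_z\max_{s\le t}P^s(x,z)\sum_{l\ge t}h_l(z)\le\frac2{t+1}\sum_z\max_{s\le t}P^s(x,z).$$
Lemma 5 finishes the proof. ∎

**Lemma 7.** *For all $X\subseteq V$, $s\in X$ and $v\in V$,*
$$\Pr[\mathrm{dist}(s,v)=\mathrm{dist}(X,v)<\infty]\le\Gamma\cdot\Pr[\mathrm{dist}(s,v)<\mathrm{dist}(X\setminus\{s\},v)].$$

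*Proof.* Order the simple paths from $s$ to $v$ by length, breaking ties in a fixed way. For such a path $\pi=(x_0,\dots,x_T)$, let $\mathcal A_\pi$ be the event that

- $\pi$ is the first live path in this order, and
- no live path from $X\setminus\{s\}$ to $v$ has fewer than $T$ arcs.

These events partition the event on the left. Fix $\pi$ with $\Pr[\mathcal A_\pi]>0$. Then $\pi$ avoids $X\setminus\{s\}$. Moreover $\mathcal A_\pi=\{\pi\text{ live}\}\cap\mathcal D_0$, where $\mathcal D_0$ is a decreasing event in the arcs not on $\pi$.

For $1\le j\le T$, let $\mathcal B_j$ be the event that a live path with at most $j$ arcs leads from $X\setminus\{s\}$ to $x_j$ and meets $\pi$ only there. This event is increasing and does not involve the arcs of $\pi$. Hence $\mathcal D_j=\mathcal D_{j-1}\setminus\mathcal B_j$ is decreasing.

*If $\pi$ is live and $\mathcal D_T$ holds, then $s$ is strictly nearest.* Otherwise some live path with $T$ arcs leads from $X\setminus\{s\}$ to $v$. Suppose it first meets $\pi$ at $x_j$, after $i\ge1$ arcs. Since $\mathrm{dist}(x_j,v)=T-j$, we get $i\le j$. Thus $\mathcal B_j$ holds, a contradiction.

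It therefore suffices to prove $\Pr[\mathcal D_T\mid\mathcal D_0]\ge1/\Gamma$. On $\mathcal D_0$, every path witnessing $\mathcal B_j$ has exactly $j$ arcs, because a shorter one could be continued along $\pi$. This gives two bounds.

First, the witness is simple and avoids $x_{j-1}$. By Harris's inequality and Lemma 4,
$$\Pr[\mathcal B_j\mid\mathcal D_{j-1}]\le q_j.$$

Second, take $V'=V\setminus\pi$ and $U=X\setminus\{s\}$. The node $y$ that precedes $x_j$ on the witness has $\tau(y)=j-1$. By (5) and Lemma 6,
$$\Pr[\mathcal B_j\mid\mathcal D_{j-1}]\le\eta_{j-1}\qquad(j\ge5).$$

The first bound alone gives $\Pr[\mathcal D_T\mid\mathcal D_0]\ge\Theta_T^{-2}\ge(1-\lambda)^2$.

For the other term of $\Gamma$, let $D=\max\{4,\lceil\ln n/\ln\ln n\rceil\}$. The steps $j\le D$ contribute a factor of at least $(D+1)^{-2}$. Each later conditional probability is at most $\min\{\frac12,\eta_{j-1}\}$, and
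$$\sum_{i\ge D}\eta_i=O\Big(\frac{\log n}{D\log D}+1\Big)=O(1).$$
So all later steps together contribute a factor $\Omega(1)$. ∎

*Proof of Theorem 2.* Suppose $u\in S\cap Z_v$. Then every nearest seed of $v$ is $u$ or lies in $S\setminus R$, so $v$ is $c_{new}$-active by (1). This proves the lower bound.

Conversely, if $v$ is $c_{new}$-active, then by (1) some available $s\in S$ is a nearest node of $X=S\cup R$. Apply Lemma 7 to each such $s$ and sum. The events "$s$ is strictly nearest" are disjoint, and each implies $s\in Z_v$. ∎

### C. The Algorithm

We assume that some candidate is available, since otherwise $f=0$ on all feasible sets.

**Algorithm 1.** The parameters are $\epsilon\in(0,\frac12)$ and $\ell\ge1$.

1. Set $\Lambda=C'\epsilon^{-2}(k+\ell)\ln n$ for a large constant $C'$, and set $\theta=1$.
2. Draw $\theta$ fresh safe sets, each for an independent uniform node $v$.
3. Choose $k$ candidates by the greedy algorithm for hitting the most sampled sets.
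4. If they hit at least $\Lambda$ sets, return them. Otherwise double $\theta$ and go to Step 2.

**Theorem 3.** *On a $\lambda$-bounded network with $\lambda\le1$, with probability at least $1-n^{-\ell}$, Algorithm 1 returns $S$ with*
$$f(S)\ge\frac{1-1/e-\epsilon}{\Gamma}\,f(S_{opt}).$$
*Its expected running time is polynomial, and is $O(\epsilon^{-2}(k+\ell)(m+n)\log n)$ when $V_c=V$.*

*Proof.* See Appendix G. ∎

By Theorem 1(a) and (b), the exponent 2 in either term of $\Gamma$ cannot be lowered by a polynomial-time algorithm, unless $NP\subseteq BPP$.

## VI. Further Discussions

### A. The Bounds of the RS Algorithm

Suppose $S\cap R=\emptyset$. Then $\hat f(S)$ is exactly the lower bound of [1]. The upper bound of [1] counts the nodes to which some $s\in S$ is a nearest seed. By Lemma 7, on $1$-bounded networks the two bounds differ by a factor of at most $\Gamma$.

The order of $\Gamma$ in Theorem 2 is exact.

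**Theorem 4.** *For infinitely many $n$ there are an undirected weighted cascade network, a set $S$, and two choices of activation functions with the same available nodes, under which the values of $f(S)$ differ by a factor $\Omega((\log n/\log\log n)^2)$.*

*Proof.* Take $\lambda=1$, $N=2$ and a single run from level 0 to checkpoint $M$. Its input gives weight $2^{-M}$ to variable 1 and the rest to $A$. Let $x=(1,0)$. By Lemma 2(b), the final share of $c_{new}$ is at least $\frac13$ if it is ranked first, and at most $4^{1-M}$ if it is ranked last.

By (4), $D=O(2^M)$, and $u_D=\Omega(2^{-M})$. Apply Lemma 1(U) with $K=2^{15M}$. The error is $O(2^{-4M})$, so the two influences differ by a factor $\Omega(4^M)$. Finally, $\log n=O(M2^M)$. ∎

### B. Unknown Activation Functions

Learning activation functions is proposed in [1] as future work. Algorithm 1 only needs to know which nodes of $R$ are available, and it never evaluates part (b) of Definition 1. The proof uses that part only through (1). The guarantee therefore also holds when ties are resolved randomly, or by an adversary who sees the whole history. On undirected weighted cascade networks, full knowledge of the activation functions cannot improve the exponent of the worst-case ratio, unless $NP\subseteq BPP$.

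## VII. Conclusion

On undirected networks under weighted cascade, the best polynomial-time ratio for MIM with arbitrary activation functions is $(\log n)^{2-o(1)}$, unless $NP\subseteq BPP$. Reverse sampling attains it. Lowering the cap on the probabilities by a constant factor gives a constant ratio. Raising the cap, or allowing directed graphs, gives polynomial hardness.

**Future Work.** Our reduction needs two competitors and contested seeds, and we do not know the right exponent without either. The instances of Theorem 1(c) keep some probabilities far below $\lambda/d_v$, so the case of equality with $\lambda>1$ is not covered. The lower-order factor between Theorems 1(a) and 3 also remains open.

## Appendix: Proofs

### A. Proof of Lemma 1

**Construction.** Put
$$\Delta_j=\kappa^{D-j}QK^2J,\qquad W=KJ\Delta_1,\qquad L=KJ.$$
Each variable cell becomes a set of $w_0\Delta_1$ nodes, and every other cell a set of $W$ nodes.

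For $\gamma$ on level $j\ge1$, join each node of $\gamma$ to $w(\gamma,\gamma')\Delta_j$ nodes of $\gamma'$. This bipartite graph is complete if $\gamma'$ is a variable cell and $w(\gamma,\gamma')>0$. For other cells $\gamma'$ we choose it to be regular. Join $A$ completely to $O$, and attach $L$ private leaves to each output node.

An arc is *forward* if it goes up one level, from $A$ to $O$, or into a leaf. The reverse arcs are *backward*.

Cascade $c_1$ seeds $A$ and all variable cells, and $c_2$ seeds $B$. Nodes of variable cells rank $c_{new}$ first. Nodes above level 0 use the ranking of their cell. All other nodes rank $c_{new}$ last. Set $k=w_0\Delta_1N/2$, so that $k\le W/K$. Let $x_i(S)$ be the fraction of variable cell $i$ that lies in $S$.

The probabilities are as follows.

- In case (U), $p_{(u,v)}=\lambda/d_v$.
- In case (D), delete the backward arcs and use weighted cascade.
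- In case (B), forward arcs into level $j\ge1$ get $\lambda/\Delta_j$, arcs into leaves get 1, and all other arcs get $1/(nK)$.

A node on level $j\ge1$ has $\Delta_j$ neighbors below it. By Definition 2, and since $L\le\Delta_D/K$, it has at most $\Delta_j/\kappa$ other neighbors. This gives the bound claimed in (B). A node of $O$ has $W$ neighbors in $A$ and at most $W/K$ on level 1. Hence, in all three cases:

- forward arcs into level $j\ge1$ have probabilities in $[(1-1/K)\lambda/\Delta_j,\ \lambda/\Delta_j]$;
- the backward arcs into a node of $O$, or into a node on level $j\ge1$, have total probability at most $1/K$.

**Analysis.** Pick a uniform output node $v$, and explore live forward arcs in reverse, down to level 0. The expected number of nodes found is at most $\Theta_D$. By regularity, a fixed node outside the variable cells is found with probability at most $\Theta_D/W$. So, except with probability $O(\Theta_DK^{-1/3})$:

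1. at most $K^{1/3}$ nodes are found;
2. no node found outside the variable cells lies in $S$;
3. no node found in $O$ or above level 0 has a live incoming backward arc;
4. the exploration agrees with a random tree in which a node of $\gamma$ has independent $\mathrm{Poisson}(\lambda w(\gamma,\gamma'))$ numbers of children in the cells $\gamma'$, and each child in variable cell $i$ lies in $S$ independently with probability $x_i(S)$.

For item 4, note that each arc explored has probability $O(1/K)$. At each of the first $K^{1/3}$ nodes, replacing the arcs by Poisson variables of mean $\lambda/\Delta_j$ costs $O(1/K)$ in total variation. The chance of meeting a node already found is $O(K^{-2/3})$. Children in a variable cell are uniform because that bipartite graph is complete.

On this event, a node found in $O$ can only be activated at step 1, by $c_1$. A node found on level $j$ is therefore activated at step $j$ if it has a descendant in $A$, $B$ or a variable cell. Otherwise it is activated later by $c_1$, or never.

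In the Poisson tree, the numbers of children that deliver each cascade $c$ on time are independent Poisson variables with means $\nu_c$. So $c$ wins with probability $e^{-\nu_{>c}}(1-e^{-\nu_c})$, which is (3). Thus $v$ is $c_{new}$-active with probability $\mathrm{val}(x(S))+O(\Theta_DK^{-1/3})$.

A leaf outside $S$ copies its neighbor with a fixed probability $p\in[\frac12,1]$. There are $LW$ leaves, and the other nodes and the seeds number $O(LW/K)$. Take $F=pLW$. ∎

### B. Proof of Lemma 2

By (3), one step of a run maps the total mass $x$ of any top segment of the ranking to $\psi(\lambda x)$. For $0<x<x'\le u_j$, (2) gives
$$\frac1{\psi(\lambda x)}-\frac1{\psi(\lambda x')}=\frac{1-\vartheta}{\lambda}\Big(\frac1x-\frac1{x'}\Big),\qquad0\le\vartheta\le\frac{\lambda^2xx'}{12}\le u_j^2.$$
Let $s<s'$ be the shares of two top segments. Then one step multiplies $1/s-1/s'$ by $(1-\vartheta)\rho_j/\rho_{j+1}$.

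By (4), the sum of the $u_j$ over the run is at most $8\ln r$. So the whole run multiplies $1/s-1/s'$ by a factor in
$$[(1-8u_0\ln r)/r,\ 1/r].\tag{6}$$

(a) Taking $s'=1$ shows that $s$ becomes $(1+O(u_0))\,rs/(1+(r-1)s)$. This settles $a=0$. For $a>0$, take $s=a$ and $s'=a+y$, and apply the identity $s'-s=ss'(1/s-1/s')$ at the end of the run.

(b) Use the upper end of (6) with $s'=1$. The choice $s=y$ gives $1/y'-1\le(1/y-1)/r$, and hence $y'\ge y$. The choice $s=1-y$ gives the bound for the last cascade. Finally, $\psi(\lambda x)\le\lambda x$ gives $y'\le ry$ for the first cascade. ∎

### C. Proof of Lemma 3

Whenever a mixture needs $A$ or $B$ above level 0, we supply it by a private run starting from that cell. The *ideal* version of a run from checkpoint $e$ to $e'$ applies $\Phi_{2^{e'-e}}$ exactly. By Lemma 2(a), a bounded number of runs of bounded gain, with mixtures in between, converges uniformly to its ideal version as $u_0\to0$. We choose $u_0$ last.

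**Stage 1: computing $Y$.** Use the following runs from checkpoint 0 to checkpoint 1.

- For each edge $\{i,i'\}$, a run reads variables $i$ and $i'$ equally and ranks $c_{new}$ first.
- For each node $i$, a run reads variable $i$ and $A$ equally and ranks $c_{new}$ last.

Their ideal shares of $c_{new}$ are $\frac{2(x_i+x_{i'})}{2+x_i+x_{i'}}$ and $\frac{x_i}{4-x_i}$. Mixing them with the weights in the definition of $Y$ gives ideal share $Y(x)$ to $c_{new}$ and the rest to $c_1$. Here $w_0=u_0/2$.

**Stage 2: transferring the gap to $c_2$.** Mix the result with $B$, giving $B$ weight $\xi$. Then apply $h$ pairs of runs, each run spanning one checkpoint. The rankings in a pair are $(c_{new},c_2,c_1)$ and then $(c_2,c_1,c_{new})$, highest first.

At $\xi=0$, an ideal pair sends the share $Y$ of $c_{new}$ to $2Y/(1+Y)$ and then back to $Y$. To first order in $\xi$, it multiplies the share of $c_2$ by $2/(1+Y)^2$ and then by 2. The final ideal share of $c_2$ is thus
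$$\xi\Big(\frac2{1+Y}\Big)^{2h}+O_h(\xi^2),$$
uniformly in $Y\in[0,1]$.

Choose $h$ with $\big(\frac{1+Y_1}{1+Y_0}\big)^{2h}>16r$, and then a small rational $\xi$. There is then a rational constant $\beta>0$ such that this share is below $\beta$ for $Y\ge Y_1$ and above $8r\beta$ for $Y\le Y_0$. For small $u_0$, the actual share satisfies the same inequalities. This stage ends at checkpoint $e_0=2h+1$.

**Stage 3: control cells.** Choose an integer $g\ge1$ such that $\alpha=1/(2^{g+1}r\beta)\le\frac12$, and put $e_1=e_0+g$.

For $0\le i<I$, *control cell $i$* is the end of a run from checkpoint $e_0$ to $e_1+ib$ with ranking $(c_2,c_1,c_{new})$. Its input gives weight $\alpha r^{-i}$ to the result of Stage 2 and the rest to $A$. The weights $\alpha r^{-i}$ sum to at most 1, as Definition 2 requires.

The gain is within a factor 2 of $2^gr^i$. By Lemma 2(b), in control cell $i$:

- if $Y\ge Y_1$, the share of $c_2$ is at most $2^{g+1}\alpha\beta=1/r$;
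- if $Y\le Y_0$, the share $s$ of $c_2$ satisfies $1/s-1\le2/(2^g\alpha\cdot8r\beta)=\frac12$, so $s\ge\frac23$;
- in every case, the share of $c_{new}$ is at most $4\alpha2^{-g}r^{-2i}\le r^{-2i}$.

**Stage 4: signal cells.** Take a second copy of Stage 1, followed by a run to checkpoint $e_1$ with $c_{new}$ ranked first. Its end is *signal cell 0*.

Signal cell $i+1$ is the end of a run from checkpoint $e_1+ib$ to $e_1+(i+1)b$ with ranking $(c_2,c_{new},c_1)$. Its input gives weight $1/r$ to signal cell $i$ and the rest to control cell $i$. Signal cell $I$ is the output.

Let $z_i$ be the share of $c_{new}$ in signal cell $i$. For small $u_0$, each of these last $I$ runs is within a factor 2 of $\Phi_r$. Note that $\Phi_r(a,y)$ decreases in $a$ and increases in $y$.

Suppose $Y\ge Y_1$. Since $Y_1>\frac16$, Lemma 2(b) gives $z_0\ge\frac18$. Each input has $a\le2/r$ and $y\ge z_i/r$. Hence
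$$z_{i+1}\ge\tfrac12\Phi_r(2/r,\,z_i/r)\ge z_i/24.$$

Suppose $Y\le Y_0$. Each input has $a\ge\frac34\cdot\frac23=\frac12$ and $y\le z_i/r+r^{-2i}$. Hence
$$z_{i+1}\le8y/r\le8z_i/r^2+8r^{-2i-1}.$$
Induction gives $z_i\le r(16/r^2)^i$.

Finally, $\mathrm{val}(x)=u_Dz_I$. Each level has $O(N+M)$ cells, and all denominators divide a constant multiple of $N2^M$. ∎

### D. Proof of Theorem 1

Choose $r=2^b$ with $r^{\epsilon/2}\ge384$, and apply Lemma 3. Its two bounds differ by the factor
$$\frac{(r^2/384)^I}{8r}=\Omega\big(2^{(2-\epsilon/2)M}\big).\tag{7}$$

In every case below the rate satisfies $\lambda^D\ge\frac14$. By (4), $\Theta_D=O(2^M)$, and so $D=O(2^M)$. Also $u_D=\lambda^Du_0/\rho_D=\Omega(2^{-M})$, so the smaller bound of Lemma 3 is $\Omega(2^{-3M})$.

Apply Lemma 1 with $K=2^{15M}$. Its error $O(2^{-4M})$ is negligible for large $M$. The instance has $\mathrm{poly}(N,2^M)\cdot\kappa^D$ nodes, and at least $N$.

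In the yes case, every $S$ within a small constant multiple of (7) of the optimum has $Y(x(S))>Y_0$. In the no case, no $S$ has this property. Since $Y(x(S))$ is easy to compute, such an approximation decides the cut problem.

It remains to choose $M$. The admissible values are spaced by the constant $b$.

(a) Use rate 1 and case (U), with $2^M$ of order $\log N/\log\log N$. Then $\kappa^D=2^{O(M2^M)}$ is polynomial in $N$, and (7) exceeds $(\log n)^{2-\epsilon}$ by an unbounded factor.

(b) Use rate $\lambda\ge\frac12$ and case (U). For $j=\lfloor1/(1-\lambda)\rfloor$ we have $\lambda^j\ge\frac14$, and (4) gives $\rho_j\ge u_0/(8(1-\lambda))$. So we can take $2^M$ of order $1/(1-\lambda)$ with $D\le j$. Now $\kappa^D$ is a constant. For $\lambda$ close to 1, (7) exceeds $(1-\lambda)^{-(2-\epsilon)}$ by as large a constant as needed.

(c) Given the cap $\lambda>1$, use a rational rate $\lambda'$ with $1<\lambda'<\min\{\lambda,1+u_0/2\}$. Use case (B) with a constant $\kappa$ satisfying $\lambda'(1+1/\kappa)\le\lambda$. Since $\rho_j\ge(\lambda')^j$, we have $D=O(M)$. With $2^M$ of order $N$, the size is polynomial and (7) is $\Omega(N)$.

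(d) Use rate 1 and case (D), with $2^M$ of order $N$. Again the size is polynomial and (7) is $\Omega(N)$. ∎

### E. Proof of Lemma 4

(a) We use induction on $t$, the case $t=0$ being trivial. For a neighbor $u$ of $z$, let $\mathcal E_u$ be the event that $(u,z)$ is live and some live simple path with $t-1$ arcs ends at $u$ and avoids $z$. These two requirements are independent. So $\Pr[\mathcal E_u]\le a/d_z$, where $a=\lambda q_{t-1}\le1$.

A union bound gives the second claim. For the first, only the $d_z-1$ neighbors $u\ne y$ matter. By Harris's inequality, none of their events occurs with probability at least
$$(1-a/d_z)^{d_z-1}\ge e^{-a}=1-q_t.$$
For $d_z\ge2$ this uses $\ln(1-a/d_z)\ge-a/(d_z-1)$. For $d_z=1$ there are no such events.

(b) By (2), $\lambda^{t+1}/q_{t+1}\ge\lambda^t/q_t+\lambda^{t+1}/2$. Hence
$$q_t\le\frac{2\lambda^t}{1+\Theta_t}\le\frac2{t+2}.$$
Since $1+\Theta_t\ge\Theta_{t+1}$,
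$$-\ln(1-q_{t+1})=\lambda q_t\le\frac{2(\Theta_{t+1}-\Theta_t)}{\Theta_{t+1}}\le2\ln\frac{\Theta_{t+1}}{\Theta_t}.$$
Sum over $t<T$. ∎

### F. Proof of Lemma 5

Restrict to the component of $x$, and put $\beta=1-1/t$. Define
$$\varphi(z)=\frac1{d_z}\sum_{s\ge0}\beta^sP^s(x,z),\qquad T_z(s)=\frac{\beta^sP^s(x,z)}{d_z\varphi(z)}.$$
Each $T_z$ is a probability vector on $\mathbb Z$, equal to zero for $s<0$. Let $\sigma$ be the shift $(\sigma T)(s)=T(s-1)$, and let $\mathbf e_0$ be the unit mass at 0. One step of the walk gives
$$d_z\varphi(z)\,T_z=\mathbf 1_{z=x}\,\mathbf e_0+\beta\sum_{y\sim z}\varphi(y)\,\sigma T_y,\qquad d_z\varphi(z)=\mathbf 1_{z=x}+\beta\sum_{y\sim z}\varphi(y).\tag{8}$$

Below, sums over $(y,z)$ range over ordered pairs of neighbors, and $\|\cdot\|$ is the $\ell_2$ norm. We have $\sum_{(y,z)}\varphi(y)=t$. Since $\beta^t\ge\frac14$, the quantity to be bounded is at most
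$$4\sum_{(y,z)}\varphi(y)\,\|T_y\|_\infty.\tag{9}$$
Put $K=2t^{1/4}$, and call $(y,z)$ *steep* if $\varphi(y)>K\varphi(z)$.

**Steep pairs.** By (8), $\sum_{z\sim y}(\varphi(y)-\varphi(z))\le\mathbf 1_{y=x}$. Sum this over all $y$ with $\varphi(y)>\theta$. Pairs inside this set cancel, leaving
$$\sum_{(y,z):\ \varphi(y)>\theta\ge\varphi(z)}(\varphi(y)-\varphi(z))\le1.$$
A steep pair appears in this sum when $\theta$ is the largest integer power of $K$ below $\varphi(y)$. Its term is then at least $\varphi(y)/2$.

Pairs with $\varphi(y)\le n^{-2}$ have total weight at most 1. For the others, $\varphi(y)\in(n^{-2},t]$, so only $O(1+\log n/\log t)$ powers of $K$ are needed. The steep pairs therefore contribute $O(1+\log n/\log t)$ to (9).

**Other pairs.** By (8), $T_z$ is a weighted mean of $\mathbf e_0$ and the vectors $\sigma T_y$. The variance identity gives
$$\beta\sum_{y\sim z}\varphi(y)\|\sigma T_y-T_z\|^2\le\mathbf 1_{z=x}+\beta\sum_{y\sim z}\varphi(y)\|T_y\|^2-d_z\varphi(z)\|T_z\|^2.$$
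Summed over $z$, the right side is at most 1. Hence
$$\sum_{(y,z)}\varphi(y)\|\sigma T_y-T_z\|^2\le2.\tag{10}$$

Let $\delta_y=\|\sigma^2T_y-T_y\|$. For every neighbor $z$ of $y$,
$$\delta_y\le\|\sigma T_y-T_z\|+\|\sigma T_z-T_y\|.$$
If $(y,z)$ is not steep, then $\varphi(y)\le K\varphi(z)$. Applying (10) to both $(y,z)$ and $(z,y)$ gives
$$\sum_{(y,z)\text{ not steep}}\varphi(y)\,\delta_y^2\le4+4K.$$

Suppose $T_y$ is largest at $s$. By Cauchy–Schwarz, $T_y(s+2i)\ge\|T_y\|_\infty-\sqrt i\,\delta_y$. Summing over $0\le i<L$ gives the Nash-type inequality
$$\|T_y\|_\infty\le1/L+\sqrt L\,\delta_y.$$
Take $L=\lceil t^{1/4}\rceil$ and apply Cauchy–Schwarz once more. The pairs that are not steep contribute at most
$$4\Big(t/L+\sqrt{Lt(4+4K)}\Big)=O(t^{3/4})$$
to (9). ∎

### G. Proof of Theorem 3

Let $\hat f^*$ be the maximum of $\hat f$ over feasible sets. An available candidate lies in its own safe set, so $\hat f^*\ge1$. In a round with $\theta$ samples, a set $S$ hits $\theta\hat f(S)/n$ of them in expectation. Put $\mu=\theta\hat f^*/n$. We apply Chernoff bounds, with a union bound over at most $n^k$ sets.

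If $\mu<\Lambda/6$, the round stops with probability at most $n^k2^{-\Lambda}$. There are $O(\log(n\Lambda))$ such rounds.

If $\mu\ge\Lambda/6$, then with probability at least $1-2n^ke^{-\epsilon^2\mu/12}$ every count is within $\epsilon\mu/2$ of its mean. On that event, the greedy guarantee [16] gives $\hat f(S)\ge(1-1/e-\epsilon)\hat f^*$. If also $\mu\ge4\Lambda$, the round stops.

For large $C'$, these failure probabilities sum to at most $n^{-\ell}$, and the expected number of samples is $O(\Lambda n/\hat f^*)$. Theorem 2 gives $f(S)\ge\hat f(S)$ and $\hat f^*\ge f(S_{opt})/\Gamma$. This proves the ratio.

The backward search examines only arcs into nodes of $Z_v$. A node $u$ lies in a random safe set with probability $\hat f(\{u\})/n$. So one sample takes expected time
$$O\Big(1+\frac{m+n}{n}\max_u\hat f(\{u\})\Big).$$
If $V_c=V$, the maximum is at most $\hat f^*$. The greedy step takes time linear in $n$ and the total size of the samples. Samples are fresh in each round, so the total expected time is $O(\Lambda(m+n))$. For general $V_c$, each sample takes time $O(m+n)$, and the total is polynomial. ∎
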